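# The Minimax Excess Risk of $\ell_p$-Norm Multiple Kernel Learning Beyond the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of $\ell_p$-norm multiple kernel learning, $1<p\le 2$, under the squared loss when there are too many kernels for localization to help. With $M$ kernels, radius $D$ and $n$ examples, Rademacher analysis gives the rate $DM^{1-1/p}n^{-1/2}$ in this regime. For i.i.d. kernels and $M\le n$, we show that this rate is exact for algorithms that return a member of the class. The optimal rate over all algorithms is polynomially smaller, namely
$$D^{\frac{2p}{p+1}}M^{\frac{p-1}{p+1}}n^{-\frac1{p+1}}.$$
We also obtain matching bounds for $M>n$ and for correlated kernels. The optimal estimator runs in polynomial time and does not need to know the input distribution. With fixed design and symmetric noise, the usual penalized algorithm attains the displayed rate too, if it is regularized less than Rademacher analysis prescribes.

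**Keywords:** multiple kernel learning, local Rademacher complexity, improper learning, aggregation, minimax rates

## 1 Introduction

A practitioner who describes a gene or an image by thousands of feature groups ends up with thousands of candidate kernels, often about as many as there are labeled examples. Multiple kernel learning (MKL; Lanckriet et al., 2004) lets the data weight these kernels. Its $\ell_p$-norm version (Kloft et al., 2011) searches over the combinations $k_\theta=\sum_m\theta_mk_m$ with $\theta\ge0$ and $\|\theta\|_{p/(2-p)}\le1$. The union of the radius-$D$ balls of these kernels is the class
$$H_{p,D}=\big\{f_w:x\mapsto\langle w,x\rangle\ \big|\ \|w\|_{2,p}\le D\big\},\qquad \|w\|_{2,p}=\Big(\sum_{m=1}^M\|w^{(m)}\|^p\Big)^{1/p},$$
where $x=(x^{(1)},\dots,x^{(M)})$ collects the feature vectors of the $M$ kernels.

Cortes et al. (2010) bounded the global Rademacher complexity of this class, and Kloft and Blanchard (2011) bounded the local one. Consider uncorrelated kernels with eigenvalues $O(j^{-\alpha})$. For fixed $p>1$, the two analyses show that empirical risk minimization has excess risk at most of order
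$$\min\Big(D^{\frac2{1+\alpha}}M^{1-\frac{2}{p(1+\alpha)}}n^{-\frac\alpha{1+\alpha}},\ \ DM^{1-\frac1p}n^{-\frac12}\Big).\tag{1}$$
Kloft and Blanchard observed a phase transition: the two terms cross at $M\approx(D\sqrt n)^p$, whatever the value of $\alpha$. They proved that their complexity bound is tight for i.i.d. kernels. They also noted that, for $p=1$, their risk bound agrees up to logarithms with the optimal rate of convex aggregation (Tsybakov, 2003). Below the transition, Suzuki (2011) showed that the first term of (1) is minimax optimal.

These facts suggest that (1) cannot be improved. We ask whether this is so: *beyond the phase transition, how well can a learner compete with the best function in $H_{p,D}$?* The answer depends on whether the learner is *proper*, that is, whether its output must lie in $H_{p,D}$. This happens even though the class is convex and the loss is strongly convex.

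**Outline of the results.**

- We construct an estimator that improves on (1) by a polynomial factor beyond the transition. It requires neither uncorrelated kernels nor a well-specified model (Theorem 3).
- We prove a matching lower bound for every family of bounded, centered i.i.d. kernels. We also determine the exact rate for proper learners (Proposition 2 and Theorem 5).
- We prove an oracle inequality for the standard penalized algorithm in fixed design, which gives the same improvement (Theorem 7).

For example, take $M=n$ i.i.d. kernels and $D=M^{1/p-1}$, so that the class is bounded by one. The best proper learner then has excess risk of order $n^{-1/2}$, as in (1). The best learner has excess risk of order $n^{-p/(p+1)}$. Related work is discussed in Section 6.

**Notation.** Throughout, $1<p\le2$, $p^*=p/(p-1)$ and $n\ge3$. The symbol $C_p$ denotes constants that depend only on $p$. We write $a\wedge b$ for the minimum, $a\vee b$ for the maximum, and $\log_+=0\vee\log$. The feature spaces are separable Hilbert spaces, and $J=\mathbb E\,x\otimes x$.

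The risk of a predictor is $L(f)=\mathbb E(y-f(x))^2$. An estimator based on $n$ i.i.d. examples has excess risk
$$\mathcal E(\hat f)=\mathbb E L(\hat f)-\inf_{f\in H_{p,D}}L(f).$$

**Assumption (B).** *Almost surely, $|y|\le1$ and $\|x^{(m)}\|\le1$ for all $m$. Moreover, $\|J\|_{\rm op}\le\Lambda$, where $1\le\Lambda\le M$.*

The last condition always holds with $\Lambda=M$. It holds with $\Lambda=1$ for centered uncorrelated kernels. Put $b(f)=\mathbb E[(y-f(x))x]$. By the Cauchy–Schwarz inequality,
$$\|b(f)\|^2\le\Lambda L(f).\tag{2}$$

Our rates are expressed through
$$N=\frac M\Lambda,\qquad d=D\Lambda^{1/p^*},\qquad N_0=(d\sqrt n)^p,\qquad N_*=N^{\frac p{p+1}}N_0^{\frac1{p+1}}.$$
Here $N$ is an effective number of kernels, $N_0$ is its value at the phase transition, and $N_*$ lies between the two. Finally, let
$$\psi(X)=\frac d{\sqrt n}\,(X\wedge n)^{\frac1{p^*}}\Big(1+\log_+\frac Xn\Big)^{\frac1p-\frac12}.$$
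Direct substitution gives
$$\frac d{\sqrt n}N^{\frac1{p^*}}=\frac{DM^{1/p^*}}{\sqrt n},\qquad \frac d{\sqrt n}N_*^{\frac1{p^*}}=\frac{N_*^2}{nN}=D^{\frac{2p}{p+1}}(\Lambda M)^{\frac{p-1}{p+1}}n^{-\frac1{p+1}}.\tag{3}$$
We will show that beyond the transition the proper rate is $1\wedge\psi(N)$ and the optimal rate is $1\wedge\psi(N_*)$.

## 2 Global Bounds for Proper Multiple Kernel Learning

If $DM^{1/p^*}\le1$, every function in $H_{p,D}$ is bounded by one. The global Rademacher bound then applies to the squared loss and gives the second term of (1). This term equals $\psi(N)$ as long as $N\le n$. In this section we reach $\psi(N)$ for all $N$.

Our basic tool is a known result from parameter-free online learning (McMahan and Orabona, 2014; Orabona and Pál, 2016). Appendix A proves the version used here.

**Lemma 1 (Coin betting).** *In any Hilbert space there are bounded maps $\omega_i=\omega_i(g_1,\dots,g_{i-1})$ such that, for all $g_1,\dots,g_n$ of norm at most one,*
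$$\sum_{i=1}^n\langle g_i,\omega_i\rangle\ge\frac1{\sqrt2}\exp\Big(\frac1{4n}\Big\|\sum_{i=1}^ng_i\Big\|^2\Big)-1.$$
*In particular, if the $g_i$ are martingale differences, then $\mathbb E\exp\big(\|\sum_ig_i\|^2/4n\big)\le\sqrt2$.*

It follows that for i.i.d. vectors $z_i$ of norm at most one, and for $q\ge2$,
$$\Big(\mathbb E\Big\|\frac1n\sum_iz_i-\mathbb Ez_1\Big\|^q\Big)^{1/q}\le C\sqrt{q/n},\tag{4}$$
where $C$ is an absolute constant.

**Proposition 2 (Excess risk, proper learners).** *Suppose that (B) holds, and that either $DM^{1/p^*}\le1$ or $J$ is known. Then some proper estimator has excess risk at most $C_p(1\wedge\psi(N))$.*

**Proof.** The zero function has excess risk at most one, so we may assume $\psi(N)\le1$. Let $\hat J=J$ if $J$ is known, and let $\hat J=\frac1n\sum_ix_i\otimes x_i$ otherwise. Put $\hat b_0=\frac1n\sum_iy_ix_i$. For $\tau\ge0$, let $\tilde w$ minimize
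$$\langle w,\hat Jw\rangle-2\langle\hat b_0,w\rangle+2\tau\|w\|_{2,1}\qquad\text{over }\ \|w\|_{2,p}\le D.$$
Write $b=b(f_{\tilde w})$ and $\hat b=\hat b_0-\hat J\tilde w$. Put $G_m=\|\hat b^{(m)}-b^{(m)}\|$ and $\Delta_m=(G_m-\tau)_+$.

By Hölder's inequality,
$$G_m\le\|\hat b_0^{(m)}-\mathbb E\hat b_0^{(m)}\|+D\Big(\sum_l\|(\hat J-J)_{ml}\|_{\rm HS}^{p^*}\Big)^{1/p^*}.$$
The second term either vanishes or is at most a power mean of the $M$ norms in it. Hence (4) and Jensen's inequality give $(\mathbb EG_m^q)^{1/q}\le2C\sqrt{q/n}$ for $q\ge p^*$.

The optimality condition reads $\hat b=\nu+v$, where
$$\langle\nu,\tilde w\rangle=D\|\nu\|_{2,p^*},\qquad \|v^{(m)}\|\le\tau,\qquad\langle v^{(m)},\tilde w^{(m)}\rangle=\tau\|\tilde w^{(m)}\|.$$
It implies
$$\langle b,\tilde w\rangle\ge D\|\nu\|_{2,p^*}-D\|\Delta\|_{p^*},\qquad \|b^{(m)}\|\le\big(\|b^{(m)}\|\wedge2\tau\big)+\|\nu^{(m)}\|+\Delta_m .$$
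Let $Z=L(f_{\tilde w})-\inf_{H_{p,D}}L$. By convexity of the risk,
$$Z\le2D\|b\|_{2,p^*}-2\langle b,\tilde w\rangle\le2D\Big\|\big(\|b^{(m)}\|\wedge2\tau\big)_{m=1}^M\Big\|_{p^*}+4D\|\Delta\|_{p^*}.\tag{5}$$

If $N\le n$, take $\tau=0$. Then $\mathbb EZ\le C_pDM^{1/p^*}/\sqrt n=C_p\psi(N)$.

If $N>n$, take $q=p^*+2\log(N/n)$ and $\tau=2eC\sqrt{q/n}$. Then $\mathbb E\Delta_m^{p^*}\le\tau^{p^*-q}\,\mathbb EG_m^q\le\tau^{p^*}e^{-q}$, so
$$D\,\mathbb E\|\Delta\|_{p^*}\le D\tau(\Lambda n)^{1/p^*}(n/N)^{1/p^*}\le C_p\psi(N).$$
By (2) and $L(f_{\tilde w})\le1+Z$, the first term on the right of (5) is at most
$$2D(2\tau)^{1-2/p^*}\big(\Lambda(1+Z)\big)^{1/p^*}\le C_p\psi(N)\sqrt{1+Z}.$$
Thus $\mathbb EZ\le C_p\psi(N)\sqrt{1+\mathbb EZ}$. Since $\psi(N)\le1$, the claim follows. ∎

## 3 The Excess Risk of Improper Multiple Kernel Learning

Our estimator has two stages. We describe it for three independent samples of size $n$, and account for the split at the end of the proof. It has parameters $\varepsilon>0$ and $t\ge0$, from which we form
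$$\vartheta(u)=\big(\varepsilon u^{p^*-2}\wedge\Lambda^{-1}\big)\mathbf 1\{u\ge t\},\qquad \delta=A_p\Lambda\varepsilon^2e^{-t^2/320},$$
where $A_p=\sup_{u\ge0}u^{2p^*-2}e^{-u^2/320}$. The function $\vartheta$ is nondecreasing, and the choice of $\delta$ ensures
$$\Lambda\varepsilon^2u^{2p^*-2}\,\mathbf 1\{u\ge t\}\le\delta e^{u^2/160}\qquad(u\ge0).\tag{6}$$

*The first stage* makes one pass through the first sample. For $i=1,\dots,n$, set
$$w_i^{(m)}=\delta\,\omega_i\big(g_1^{(m)},\dots,g_{i-1}^{(m)}\big),\qquad f_i=(-1)\vee(f_{w_i}\wedge1),\qquad g_i=\tfrac12\big(y_i-f_i(x_i)\big)x_i .$$
Its output is $\bar f=\frac1n\sum_if_i$.

*The second stage* fits the residuals of $\bar f$. Let $\hat b'$ and $\hat b$ be the averages of $(y-\bar f(x))x$ over the second and third samples, respectively. Set
$$\hat u_m=3\vee\sqrt n\,\|\hat b'^{(m)}\|,\qquad\theta_m=\vartheta(\hat u_m),\qquad v^{(m)}=\theta_m\hat b^{(m)},\qquad\hat f=\bar f+f_v .$$
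This is one gradient step with the learned kernel $k_\theta$.

**Theorem 3 (Excess risk, improper learners).** *There are $\varepsilon$ and $t$, depending only on $p,n,M,D,\Lambda$, such that this estimator, run on three parts of a sample of size $n$, satisfies*
$$\mathcal E(\hat f)\le C_p\,\psi(N_*)$$
*for every distribution obeying (B).*

**Remark 1.** For $N_0\le N\le n$, the bound is smaller than the global Rademacher bound by a factor of order $(N/N_0)^{\frac{p-1}{p(p+1)}}$. The improvement therefore starts at the phase transition.

**Remark 2.** The estimator needs only the kernel matrices and $O(Mn^2)$ operations. The quantity $\|\hat b'^{(m)}\|^2$ is the unnormalized alignment of $k_m$ with the held-out residuals. The second stage is thus related to the two-stage method of Cortes et al. (2012).

**Remark 3.** At the cost of an additional term $O(1/n)$, the operator $J$ in (B) can be replaced by the centered covariance operator; see Appendix A. The no-correlation assumption (U) of Kloft and Blanchard therefore gives $\Lambda=1$ even for uncentered kernels.

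**Proof of Theorem 3.** We bound the excess risk of $\bar f$ through the correlations of its residual with the individual kernels. The first stage compensates for the large correlations, and the second stage compensates for the moderate ones.

Fix $w$ with $\|w\|_{2,p}\le D$. Put $b=b(\bar f)=\frac1n\sum_ib(f_i)$ and $u_m=\sqrt n\,\|b^{(m)}\|$.

**Step 1: Linearizing the loss.** Since $|y|\le1$, we have $(f_i-y)(f_{w_i}-f_i)\ge0$ pointwise. Hence
$$(f_i-y)^2-(f_w-y)^2\le2(f_i-y)(f_i-f_w)\le2(f_i-y)(f_{w_i}-f_w).$$
It follows that $L(f_i)-L(f_w)\le2\langle b(f_i),w-w_i\rangle$. The conditional mean of $g_i$ given the past is $b(f_i)/2$. Averaging over $i$ and using convexity of $L$, we get
$$\mathbb EL(\bar f)-L(f_w)\le\frac{2D}{\sqrt n}\,\mathbb E\|u\|_{p^*}-\frac4n\,\mathbb E\sum_i\langle g_i,w_i\rangle .$$

**Step 2: The gain of the first stage.** Let $S_m=\sum_ig_i^{(m)}$ and $Z_m=S_m-\frac n2b^{(m)}$. The vector $Z_m$ is a sum of martingale differences of norm at most two. By Lemma 1, $\mathbb Ee^{\|Z_m\|^2/16n}\le\sqrt2$.

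From $\|S_m-Z_m\|^2\le5\|S_m\|^2+\frac54\|Z_m\|^2$ we obtain
$$\frac{u_m^2}{160}\le\frac12\cdot\frac{\|S_m\|^2}{4n}+\frac12\cdot\frac{\|Z_m\|^2}{16n}.$$
Convexity of the exponential then gives $\mathbb Ee^{\|S_m\|^2/4n}\ge2\,\mathbb Ee^{u_m^2/160}-\sqrt2$. We apply the first part of Lemma 1 to each block and insert the result in Step 1:
$$\mathbb EL(\bar f)-L(f_w)\le\frac{2D}{\sqrt n}\,\mathbb E\|u\|_{p^*}-\frac{4\delta}n\sum_m\mathbb Ee^{u_m^2/160}+\frac{8\delta M}n.\tag{7}$$

**Step 3: The gain of the second stage.** Let $\mathbb E_1$ denote expectation given the first sample. Assumption (B) gives
$$L(\hat f)\le L(\bar f)-2\langle b,v\rangle+\Lambda\|v\|^2.$$
Conditionally, $\hat b$ is independent of $\theta$, has mean $b$, and satisfies $\mathbb E_1\|\hat b^{(m)}\|^2\le(u_m^2+4)/n$. Using $\Lambda\theta_m\le1$ twice,
$$L(\bar f)-\mathbb E_1L(\hat f)\ge\frac1n\sum_m\mathbb E_1\big[\theta_mu_m^2-4\Lambda\theta_m^2\big]\ge\frac1n\sum_m\mathbb E_1\Big[\frac{\theta_mu_m^2}2-4\Lambda\theta_m^2\mathbf 1\{u_m<3\}\Big].$$
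Let $\zeta_m=\sqrt n\,\|\hat b'^{(m)}-b^{(m)}\|$. Then $\mathbb E_1\zeta_m^2\le4$, and Lemma 1 gives $\mathbb E_1e^{\zeta_m^2/64}\le\sqrt2$.

The event $\hat u_m\ge u_m/2$ has conditional probability at least $1/2$. This is trivial for $u_m\le6$ and follows from Chebyshev's inequality otherwise. Hence $\mathbb E_1\theta_m\ge\frac12\vartheta(u_m/2)$.

If $u_m<3$, then $9\le\hat u_m^2\le18+2\zeta_m^2$. In this case (6) gives
$$\Lambda\,\mathbb E_1\theta_m^2\le\delta\,\mathbb E_1e^{\hat u_m^2/160}\le2\delta.$$
Writing $r_m=u_m/2$, we conclude that
$$\mathbb E_1L(\hat f)\le L(\bar f)-\frac1n\sum_mr_m^2\vartheta(r_m)+\frac{8\delta M}n.\tag{8}$$

**Step 4: Combining the two gains.** Suppose $r_m\ge t$. If $\varepsilon r_m^{p^*}\le r_m^2/\Lambda$, then $r_m^2\vartheta(r_m)=\varepsilon r_m^{p^*}$. Otherwise, by (6),
$$\varepsilon r_m^{p^*}\le\Lambda\varepsilon^2r_m^{2p^*-2}\le\delta e^{u_m^2/160}.$$
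In both cases, the subtracted terms of (7) and (8) for block $m$ add up to at least $\varepsilon r_m^{p^*}/n$.

Write $r=r^>+r^<$, where $r^>$ retains the entries that are at least $t$. Then
$$\mathbb EL(\hat f)-L(f_w)\le\mathbb E\Big[\frac{4D}{\sqrt n}\|r^<\|_{p^*}+\frac{4D}{\sqrt n}\|r^>\|_{p^*}-\frac\varepsilon n\|r^>\|_{p^*}^{p^*}\Big]+\frac{16\delta M}n.$$
The two terms involving $r^>$ have a positive sum only if $\|r^>\|_{p^*}\le(4D\sqrt n/\varepsilon)^{p-1}$. By (2) and $L(\bar f)\le4$, we have $\|r\|_2^2\le n\Lambda$. Hence $\|r^<\|_{p^*}^{p^*}\le t^{p^*-2}n\Lambda$, and $r^<=0$ if $t=0$. Therefore
$$\mathcal E(\hat f)\le\frac{4d}{\sqrt n}\,n^{\frac1{p^*}}t^{\frac2p-1}\mathbf 1\{t>0\}+\frac{(4D\sqrt n)^p}{n\,\varepsilon^{p-1}}+\frac{16A_p\Lambda M\varepsilon^2e^{-t^2/320}}n.$$

**Step 5: Choosing the parameters.** Take $\varepsilon^{p+1}=(D\sqrt n)^pe^{t^2/320}/(\Lambda M)$. By (3), the last two terms are at most
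$$C_p\frac d{\sqrt n}N_*^{1/p^*}\exp\Big(-\frac{p-1}{p+1}\cdot\frac{t^2}{320}\Big).$$
The choice $t^2=320\frac{p+1}p\log_+(N_*/n)$ now gives $\mathcal E(\hat f)\le C_p\psi(N_*)$. Finally, replacing $n$ by $\lfloor n/3\rfloor$ changes $\psi(N_*)$ by at most a constant factor. ∎

## 4 Lower Bound

We use the setting in which Kloft and Blanchard proved their complexity bound to be tight. The blocks $x^{(1)},\dots,x^{(M)}$ are centered and i.i.d., with $\|x^{(m)}\|\le1$. Let $\kappa\in(0,1]$ be the top eigenvalue of their common covariance operator. Then (B) holds with $\Lambda=1$, so $N=M$ and $d=D$.

The law of $x$ is fixed and may be known to the learner. Let $\mathcal M(D)$ be the minimax excess risk over all conditional laws of $y\in[-1,1]$. Let $\mathcal M_{\rm prop}(D)$ be the same quantity for proper estimators. Clearly $\mathcal M_{\rm prop}\ge\mathcal M$, and $\mathcal M$ is nondecreasing in $D$.

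We will plant a signal that correlates well with the class but is hard to tell from pure noise. Sparse priors of this kind are classical in signal detection (Ingster and Suslina, 2003). To keep the labels bounded we use a complex Riesz product, a device of Salem and Zygmund (1947). The passage from divergence to prediction uses the chain rule, as in Yang and Barron (1999).

**Lemma 4.** *Let $1\le h\le M$ be an integer, and let $T>0$ satisfy $hT\le\kappa n$. Put*
$$D_1=\frac12\sqrt{\frac Tn}\,h^{1/p},\qquad V(D)=\frac D2\sqrt{\frac{\kappa T}n}\,h^{1/p^*},\qquad\rho=\frac{32hTe^{2T}}M.$$
*Then, for $D\le D_1$,*
$$\mathcal M(D)\ge V(D)-\frac{\rho hT}{4n},\qquad\mathcal M_{\rm prop}(D)\ge V(D)\big(1-2\rho^{1/p^*}\big).$$

**Proof.** *The prior.* Let $e_1$ be a unit top eigenvector, and put $\varphi_m=\langle e_1,x^{(m)}\rangle/\sqrt\kappa$. These variables are independent, centered, of variance one, and bounded by $\kappa^{-1/2}$.

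Form $h$ disjoint groups of $\lfloor M/h\rfloor$ indices. Independently for each group $j$, draw a uniform index $I_j$ from the group and a uniform sign $\sigma_j$. With $a=\sqrt{T/n}$, define
$$\eta=\frac12\operatorname{Im}\prod_{j=1}^h\big(1+\mathrm ia\sigma_j\varphi_{I_j}\big)=\frac12\sum_{\substack{S\subseteq\{1,\dots,h\}\\|S|\text{ odd}}}(-1)^{\frac{|S|-1}2}a^{|S|}\prod_{j\in S}\sigma_j\varphi_{I_j}.$$
Then $|\eta|\le\frac12e^{ha^2/2\kappa}<1$. Given $x$, let $y\in\{-1,1\}$ have mean $\eta(x)$.

*The best function in the class.* The vector $b=\mathbb E[\eta(x)x]$ has blocks $b^{(I_j)}=\frac12a\sqrt\kappa\,\sigma_je_1$, and its other blocks vanish. Thus $D\|b\|_{2,p^*}=V(D)$.

Take $w^{(I_j)}=Dh^{-1/p}\sigma_je_1$, with all other blocks zero. Then $\|w\|_{2,p}=D$. Since $D\le D_1$,
$$L(0)-L(f_w)=2V(D)-\kappa D^2h^{1-2/p}\ge V(D).\tag{9}$$

*What the sample reveals.* Let $\bar\eta_j$ be the posterior mean of $\eta$ after $j$ examples, and put $\Gamma_j=\mathbb E\|\bar\eta_j\|_{L_2}^2$. The sequence $\Gamma_j$ is nondecreasing because $\bar\eta_j$ is a martingale.

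Let $Q$ be the law of $2n$ examples under the prior, and let $Q_0$ be their law when $\eta=0$. Under $Q$, the label $y_{j+1}$ has mean $\bar\eta_j(x_{j+1})$ given $x_{j+1}$ and the earlier examples. The chain rule and Pinsker's inequality give the second inequality below, and Jensen's inequality gives the third:
$$\frac n2\Gamma_n\le\frac12\sum_{j<2n}\Gamma_j\le\mathrm{KL}(Q\|Q_0)\le\log\mathbb E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2=\log\mathbb E\big(1+\langle\eta,\eta'\rangle_{L_2}\big)^{2n}.$$
Here $\eta'$ is an independent copy of $\eta$.

Put $z_j=\sigma_j\sigma_j'\mathbf 1\{I_j=I_j'\}$. By orthonormality,
$$\langle\eta,\eta'\rangle_{L_2}=\frac14\sum_{|S|\text{ odd}}\ \prod_{j\in S}a^2z_j.$$
So $1+\langle\eta,\eta'\rangle_{L_2}$ is a polynomial in $z$ whose coefficients are nonnegative and at most those of $\prod_j(1+a^2z_j)$. The $z_j$ are independent and symmetric, so all their mixed moments are nonnegative. Hence
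$$\mathbb E\big(1+\langle\eta,\eta'\rangle_{L_2}\big)^{2n}\le\prod_j\mathbb E(1+a^2z_j)^{2n}\le\Big(1+\frac{\cosh2T-1}{\lfloor M/h\rfloor}\Big)^h.$$
Using $\cosh2T-1\le2T^2e^{2T}$ and $\lfloor M/h\rfloor\ge M/2h$, we obtain
$$\Gamma_n\le\frac{8h^2T^2e^{2T}}{nM}=\frac{\rho hT}{4n}.\tag{10}$$

*What a learner can gain.* On average over the prior, any estimator satisfies
$$\mathbb E\big[L(0)-L(\hat f)\big]=\mathbb E\big[2\langle\bar\eta_n,\hat f\rangle_{L_2}-\|\hat f\|_{L_2}^2\big]\le\Gamma_n.$$
Together with (9) and (10), this proves the first claim.

For a proper estimator, the same average is at most $2D\,\mathbb E\|\bar b\|_{2,p^*}$, where $\bar b$ is the posterior mean of $b$. Each block $\bar b^{(m)}=\sqrt\kappa\langle\bar\eta_n,\varphi_m\rangle_{L_2}e_1$ has norm at most $a\sqrt\kappa/2$. Bessel's inequality gives $\mathbb E\|\bar b\|^2\le\kappa\Gamma_n$. Therefore, by (10),
$$\mathbb E\|\bar b\|_{2,p^*}^{p^*}\le\Big(\frac{a\sqrt\kappa}2\Big)^{p^*-2}\kappa\Gamma_n\le\rho\,\|b\|_{2,p^*}^{p^*}.$$
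The average gain is thus at most $2\rho^{1/p^*}V(D)$. Comparing with (9) proves the second claim. ∎

**Theorem 5 (Lower bound).** *Suppose that $N_0\le M\le e^n$ and $N_*\ge1$. There is $c>0$, depending only on $p$ and $\kappa$, such that*
$$\mathcal M(D)\ge c\,\big(1\wedge\psi(N_*)\big),\qquad\mathcal M_{\rm prop}(D)\ge c\,\big(1\wedge\psi(M)\big).$$

The condition $N_*\ge1$ only excludes radii $D<1/(M\sqrt n)$.

**Proof.** Let $X=N_*$ for the first claim and $X=M$ for the second. In both cases $1\vee N_0\le X\le M$. We apply Lemma 4 with
$$\ell=1+\log_+\frac Xn,\qquad h=\Big\lfloor\frac{X\wedge n}\ell\Big\rfloor,\qquad T=\gamma\ell,\qquad\gamma=\frac{\kappa\,4^{-p^*}}{100}.$$
Since $M\le e^n$ and $n\ge3$, we have $h\ge1$. Hence $\frac\gamma2(X\wedge n)\le hT\le\gamma(X\wedge n)\le\kappa n$. Using $(X\wedge n)e^\ell=eX$, we also get
$$\rho\le32e\gamma\frac XM\le\kappa4^{-p^*},\qquad V(D)\ge\frac{\sqrt{\kappa\gamma}}3\psi(X).$$

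Suppose first that $D\le D_1$. For $X=M$, the lemma gives $\mathcal M_{\rm prop}(D)\ge V(D)/2$, as required. For $X=N_*$, identity (3) gives
$$\frac{\rho hT}{4n}\le8e\gamma^2\frac{N_*(N_*\wedge n)}{nM}\le8e\gamma^2\psi(N_*)\le\frac{V(D)}2.$$
So $\mathcal M(D)\ge V(D)/2$.

Suppose now that $D>D_1$. Then
$$\mathcal M_{\rm prop}(D)\ge\mathcal M(D)\ge\mathcal M(D_1)\ge\frac{hT}{4n}\big(\sqrt\kappa-\rho\big)\ge\frac{\gamma\sqrt\kappa}{16}\cdot\frac{X\wedge n}n.$$
For $X\le n$ we have $\psi(X)=N_0^{1/p}X^{1/p^*}/n\le X/n$. Thus $(X\wedge n)/n\ge1\wedge\psi(X)$ in all cases, which finishes the proof. ∎

**Corollary 6 (Minimax rates).** *Suppose that $N_0\le N\le e^n$ and $N_*\ge1$.*

*(a) For the i.i.d. kernels of this section, up to constants depending on $p$ and $\kappa$,*
$$\mathcal M(D)\asymp1\wedge\psi(N_*),\qquad\mathcal M_{\rm prop}(D)\asymp1\wedge\psi(M).$$

*(b) Let $\Lambda$ be an integer dividing $M$. Up to constants depending on $p$, the minimax excess risk over all distributions obeying (B) is $1\wedge\psi(N_*)$. If also $DM^{1/p^*}\le1$, the minimax excess risk of proper learners is $1\wedge\psi(N)$.*

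**Proof.** The upper bounds follow from Proposition 2, Theorem 3 and the zero predictor. Part (a) then follows from Theorem 5.

For (b), take $N$ independent random signs as one-dimensional features, and repeat each of them $\Lambda$ times. Then $\|J\|_{\rm op}=\Lambda$. The class $H_{p,D}$ coincides with the class of radius $d$ built on the $N$ distinct features. Apply Theorem 5 to that class, with $\kappa=1$. ∎

## 5 Excess Risk Bounds for the Penalized Algorithm

The improvement is not specific to the estimator of Section 3. We show that, in fixed design, it is also achieved by the ordinary penalized form of $\ell_p$-norm MKL,
$$\hat w=\operatorname*{argmin}_w\ \|y-f_w\|_n^2+\lambda\|w\|_{2,p}^p,\qquad\text{where }\ \|f\|_n^2=\frac1n\sum_if(x_i)^2.$$
Let $y=\mu+\xi$, where $\mu\in\mathbb R^n$ is arbitrary and the $\xi_i$ are independent, symmetric and bounded by one. Let $K_m$ be the Gram matrix of $k_m$ divided by $n$. In this section, $\Lambda$ denotes the largest eigenvalue of $\sum_mK_m$.

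**Theorem 7 (Oracle inequality).** *For arbitrary kernels and every $\lambda>0$,*
$$\mathbb E\|f_{\hat w}-\mu\|_n^2\le\inf_w\Big\{\|f_w-\mu\|_n^2+\lambda\|w\|_{2,p}^p\Big\}+\Lambda\sum_{m=1}^M\Big(\frac{17\operatorname{tr}K_m}{(p-1)^3\lambda^2n}\Big)^{\frac1{p-1}}.$$
*In particular, suppose that $\operatorname{tr}K_m\le1$ for all $m$, and choose*
$$\lambda=\big(\Lambda MD^{-p}\big)^{\frac{p-1}{p+1}}n^{-\frac1{p+1}}.$$
*Then the in-sample excess risk over $H_{p,D}$ is at most $C_pD^{\frac{2p}{p+1}}(\Lambda M)^{\frac{p-1}{p+1}}n^{-\frac1{p+1}}$.*

**Proof.** We compare the solutions for the noise vectors $\xi$ and $-\xi$. Write these solutions as $a+z$ and $a-z$, and put $\phi(u,v)=\frac12(\|u+v\|^p+\|u-v\|^p)$. Averaging the two objectives shows that $(a,z)$ minimizes
$$\|\mu-f_a\|_n^2+\|\xi-f_z\|_n^2+\lambda\sum_m\phi\big(a^{(m)},z^{(m)}\big).\tag{11}$$
Since the noise is symmetric,
$$\mathbb E\|f_{\hat w}-\mu\|_n^2=\mathbb E\big[\|\mu-f_a\|_n^2+\|f_z\|_n^2\big].$$

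Let $c_p=2^{p-1}-1$. Clarkson's inequalities (Lemma 8 in Appendix A) give
$$0\le\phi(u,v)-\|v\|^p\le\|u\|^p,\qquad c_p\|v\|^p\le2\phi(u,v)-\|u\|^p-\|v\|^p.\tag{12}$$
Put $B_m=\phi(a^{(m)},z^{(m)})-\|z^{(m)}\|^p\ge0$. Comparing $(a,z)$ with $(w,z)$ in (11) and using (12), we get
$$\|\mu-f_a\|_n^2\le\|\mu-f_w\|_n^2+\lambda\|w\|_{2,p}^p-\lambda\sum_mB_m.\tag{13}$$

Next let $G_m=\|\frac1n\sum_i\xi_ix_i^{(m)}\|$ and $\mathcal I=\{m:\lambda c_p\|z^{(m)}\|^{p-1}\ge2G_m\}$. Obtain $z'$ from $z$ by setting the blocks in $\mathcal I$ to zero. Comparing $(a,z)$ with $(a,z')$ in (11) gives
$$\|f_z\|_n^2\le\|f_{z'}\|_n^2+\sum_{m\in\mathcal I}\Big[2G_m\|z^{(m)}\|-\lambda\phi\big(a^{(m)},z^{(m)}\big)+\lambda\|a^{(m)}\|^p\Big].$$
By the definition of $\mathcal I$ and the second part of (12), each bracket is at most $\lambda B_m$. When we add (13), these terms are cancelled, and we are left with
$$\|\mu-f_a\|_n^2+\|f_z\|_n^2\le\|\mu-f_w\|_n^2+\lambda\|w\|_{2,p}^p+\|f_{z'}\|_n^2.$$
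By the definition of $z'$,
$$\|f_{z'}\|_n^2\le\Lambda\|z'\|^2\le\Lambda\sum_m\Big(\frac{2G_m}{\lambda c_p}\Big)^{\frac2{p-1}}.$$

The Khintchine–Kahane inequality states that $\mathbb E\|\sum_i\sigma_iv_i\|^q\le(q\sum_i\|v_i\|^2)^{q/2}$ for $q\ge2$, independent random signs $\sigma_i$ and Hilbert space vectors $v_i$ (Kwapień and Woyczyński, 1992). Conditioning on the $|\xi_i|$, we get $\mathbb EG_m^q\le(q\operatorname{tr}K_m/n)^{q/2}$. Taking $q=2/(p-1)$ and using $c_p\ge(p-1)\log2$ proves the first claim. The second follows by substituting $\lambda$. ∎

## 6 Discussion

We now compare the rates obtained, relate them to earlier work, and examine what they imply for the choice of $p$.

### 6.1 Proper vs. Improper Rates

For i.i.d. kernels with $N_0\le M\le n$, both rates have the form $DX^{1/p^*}/\sqrt n$. Proper learners have $X=M$, and general learners have $X=N_*$. For comparison, the well-specified Gaussian sequence model on an $\ell_p$ ball has $X=N_0$, up to a logarithm (Donoho and Johnstone, 1994). The three values agree at the phase transition. At $p=1$ the exponent $1/p^*$ vanishes, which is why convex aggregation shows no polynomial gap.

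The gap can be understood as follows. Rademacher complexity measures how strongly a fitted function correlates with noise, which is linear in the fitted noise. A proper learner pays this price, because norm spent on noise is not available for signal. A learner that may exceed the radius pays only for the squared norm of the fitted noise. Accordingly, the penalty in Theorem 7 is smaller than the one suggested by the global bound, by the factor in Remark 1.

### 6.2 Assumptions and Related Work

Correlation enters our results only through $\Lambda$. Corollary 6 shows that, in the worst case, $M$ kernels behave like $M/\Lambda$ independent ones. This differs from the incoherence condition of Suzuki (2011), which bounds $\|\sum_mf_m\|_{L_2}$ from below. We need only an upper bound, so the kernels may be linearly dependent.

Optimal rates of aggregation over $\ell_p$ balls are known for $p\le1$ (Tsybakov, 2003; Wang et al., 2011). Shamir (2015) treats $p=2$ with no restriction on the covariance of the bounded inputs. Vaškevičius and Zhivotovskiy (2023) show that improper predictors can beat least squares on a Euclidean ball. Their examples rely on inputs of high leverage, whereas our gap already occurs for independent random signs.

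Rakhlin et al. (2017) show that misspecification can slow the minimax rate of very large classes. Aolaritei et al. (2025) show that least squares on an $\ell_p$ ball with $1<p<2$ is suboptimal in the well-specified model. In that model another proper estimator is optimal, since projection onto the class cannot increase the error. In our setting no proper estimator is optimal.

For $p=2$, Theorem 7 reduces to the usual bias–variance bound for ridge regression, so its content lies in the nonlinear range $p<2$. Kur and Bizeul (2026) use uniform convexity in a different problem, minimum-norm interpolation. A link between agnostic learning and distinguishing labels from noise appears, in a computational setting, in Kothari and Livni (2018).

### 6.3 The Impact of the Norm Parameter $p$

Kloft and Blanchard studied targets with $\|w^{*(m)}\|=m^{-\beta}$ and radius $D=\|w^*\|_{2,p}$. They found that an intermediate $p$ can minimize their bound. Suzuki (2011) pointed out that this effect comes from a factor depending on $p^*$, and that without this factor $p=1$ is always best.

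With the minimax rate, the effect appears in the exponent of $n$. Take $M=n$, $\Lambda=1$ and $\frac12<\beta<1$, and ignore logarithms. Then $D=n^{(1/p-\beta)_+}$. The Rademacher bound equals $n^{1/2-\beta}$ for every $p\le1/\beta$, and it is worse for larger $p$. In contrast, (3) gives the rate $n^{-\gamma(p)}$ with
$$\gamma(p)=\frac{\min\big((2\beta-1)p,\ 2-p\big)}{p+1}.$$
This exponent has a unique maximum at $p=1/\beta$, where it equals $(2\beta-1)/(1+\beta)$. Thus every $p\in(1,2)$ is, for some degree of soft sparsity, the choice with the polynomially best guarantee. This compares worst-case guarantees over classes containing $w^*$, and not the risks of algorithms at one fixed distribution.

## 7 Conclusion

A tight bound on the local Rademacher complexity of $\ell_p$-norm MKL does not give the optimal excess risk. Beyond the phase transition, the proper rate is $1\wedge\psi(N)$ and the optimal rate is $1\wedge\psi(N_*)$. Leaving the class replaces the effective number of kernels by a weighted geometric mean of that number and its value at the transition.

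Our results concern the expected squared loss, and the constants are not uniform as $p\to1$. We do not know whether the standard penalized algorithm also attains the optimal rate under random design and asymmetric noise.

## Appendix A. Lemmata and Proofs

**Proof of Lemma 1.** Let $\zeta$ be a centered Gaussian variable of variance $1/n$, and define
$$F_i(s)=\mathbb E\big[\cosh(\zeta s)e^{-i\zeta^2/2}\big]=\sqrt{\frac n{n+i}}\exp\Big(\frac{s^2}{2(n+i)}\Big).$$
Since $\cosh\zeta\le e^{\zeta^2/2}$, we have $\frac12\big(F_i(s+1)+F_i(s-1)\big)\le F_{i-1}(s)$.

Let $S=\sum_{j<i}g_j$ and $s=\|S\|$. With the convention $S/s=0$ when $s=0$, set
$$\omega_i=\frac{F_i(s+1)-F_i(s-1)}2\cdot\frac Ss.$$
Put $u=\langle g_i,S/s\rangle\in[-1,1]$. Then
$$\|S+g_i\|^2\le\frac{1+u}2(s+1)^2+\frac{1-u}2(s-1)^2.$$
The function $F_i(s)$ is convex and increasing in $s^2$, so
$$F_i(\|S+g_i\|)\le F_{i-1}(s)+\langle g_i,\omega_i\rangle.$$
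Summing over $i$ and using $F_0(0)=1$ gives the first claim. Taking expectations gives the second. ∎

**Proof of Remark 3.** We may assume $n\ge9$. Let $n'=\lfloor n/3\rfloor$, and form $n'$ disjoint pairs of examples. The differences $\big(\frac{x-x'}2,\frac{y-y'}2\big)$ obey (B). Let $\tilde L$ be the risk for this difference problem. Then
$$2\tilde L(f_w)=\operatorname{Var}(y-f_w(x))\le L(f_w).$$

Apply Theorem 3 to the differences, clip the result to $[-1,1]$, and let $g$ be its odd part. Neither operation increases $\tilde L$, since the labels lie in $[-1,1]$ and the law of the differences is symmetric. Define
$$f_0(x)=\mathbb E_{x',y'}\Big[y'+2g\Big(\frac{x-x'}2\Big)\Big].$$
The variable $U=\frac{y-y'}2-g\big(\frac{x-x'}2\big)$ is antisymmetric in the two examples. Its conditional means given one example are $\frac12(y-f_0(x))$ and $-\frac12(y'-f_0(x'))$. These are centered and independent, so $\tilde L(g)=\mathbb EU^2\ge\frac12L(f_0)$.

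Hence $\mathcal E(f_0)\le C_p\psi(N_*)$. Finally, replace the expectation in $f_0$ by an average over $n'$ unused examples. This adds a variance of at most $9/n'$. ∎

**Lemma 8 (Clarkson, 1936).** *For $1\le p\le2$ and vectors $u,v$ in a Hilbert space,*
$$\|v\|^p\ \vee\ 2^{p-2}\big(\|u\|^p+\|v\|^p\big)\ \le\ \phi(u,v)\ \le\ \|u\|^p+\|v\|^p.$$

**Proof.** The parallelogram law and the concavity of $s\mapsto s^{p/2}$ give
$$\phi(u,v)\le(\|u\|^2+\|v\|^2)^{p/2}\le\|u\|^p+\|v\|^p.$$
Applying this to $(u+v)/2$ and $(u-v)/2$ gives the second lower bound. The first lower bound follows from convexity of $\|\cdot\|^p$. ∎
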